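\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{assumption}{H\!\!}
\newtheorem*{Lifting}{Lifting theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sym}{\mathrm{Sym}}

\begin{document}
\title{Optimal Gradient Prediction and the Limits of\\ Optimistic Acceleration for Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimistic methods act on a prediction of the next gradient. We determine how well that gradient can be predicted from past ones, and how much acceleration prediction can give. Let the $p$th derivative of $f:\R^d\to\R$ be $L$-Lipschitz. We construct a linear predictor that, along any trajectory of length $P$, errs by more than $\eps$ in only $O(d^{(p-1)/2}P(L/\eps)^{1/p})$ rounds, apart from a start-up term. It needs no exploration and no independence of the steps. This bound is optimal up to a constant depending on $p$, and we also find the optimal accuracy for mini-batch gradients. With this predictor, an optimistic method finds an $\eps$-stationary point of $f+\psi$, for any known lower semicontinuous regularizer $\psi$, using $O(d^{(p-1)/2}\eps^{-(p+1)/p})$ gradients as $\eps\to0$. We prove that no randomized first-order algorithm does better, up to logarithms, once $d$ is at least polylogarithmic in $1/\eps$. This determines the gradient complexity of regularized nonconvex optimization at every order of smoothness.
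\end{abstract}

\section{Introduction}

Consecutive gradients of a smooth objective are strongly related, and optimistic online learning~\cite{chiang,rakhlin} offers a way to profit from this. The learner commits to a guess $m_t$ of the next gradient $g_t$ and pays only for the differences $g_t-m_t$. Wang, Li, Karimi and Li~\cite{wang} brought the idea to nonconvex training with \textsc{OPT-AMSGrad}, whose guess is a regularized extrapolation~\cite{scieur} of past gradients. Their analysis takes the quality of the guess as given, and they ask for the optimal prediction process.

The difficulty is that a predictor does not choose its data. The optimizer may move along a line for a long time and then turn, or its iterates may lie close to an algebraic variety. Classical guarantees for learning derivatives from secants exclude such behavior by assuming uniformly independent steps~\cite{conn,welzel}. A second difficulty is the dimension. A local model of order $p$ takes about $d^{p-1}$ gradients to learn, and it becomes outdated as the iterates move.

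We solve the prediction problem in the minimax sense, and show that its answer is also the answer to an optimization problem. Our \textbf{contributions} are the following.
\begin{itemize}
\item \emph{Optimal prediction.} Along an arbitrary trajectory, prediction in $\R^d$ is harder than extrapolation on the line by a factor of order exactly $d^{(p-1)/2}$. This is the square root of the number of gradients needed to learn one local model. The same factor governs exact and noisy gradients (Theorems~\ref{thm:pred} and~\ref{thm:predlow}).
\item \emph{Acceleration.} An optimistic proximal method with this predictor attains the rate $\eps^{-(p+1)/p}$ of $p$th-order methods from gradients alone, at the price of the factor $d^{(p-1)/2}$ (Theorem~\ref{thm:opt}). For $p\ge4$, the best earlier factor we know is $d^{p-2+1/p}$, even without a regularizer.
\item \emph{Optimality among all algorithms.} With a general known regularizer, every randomized algorithm that queries exact values and gradients must pay the factor $d^{(p-1)/2}$, up to logarithms (Theorem~\ref{thm:optlow}).
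\end{itemize}

\textbf{Notations:} The integer $p\ge1$ is fixed. The letters $C,c$ denote positive constants that depend only on $p$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a tensor, and $\|\cdot\|_F$ for the Frobenius norm. $\Sym^k$ is the space of symmetric $k$-tensors on $\R^d$, and $U[v^j]$ is the contraction of $U$ with $j$ copies of $v$.

\section{Preliminaries}

\textbf{Gradient prediction.} A trajectory starts at $w_0$. In round $t\ge1$ the predictor sees $w_t$, outputs $m_t$, and then receives a possibly noisy gradient $g_t$ at $w_t$. The round is an \emph{$\eps$-error} if $\|m_t-\nabla f(w_t)\|>\eps$. The length of the trajectory is $\sum_t\|w_t-w_{t-1}\|$.

\medskip\noindent
\textbf{Regularized nonconvex optimization.} We minimize $F=f+\psi$. The function $\psi:\R^d\to\R\cup\{+\infty\}$ is known to the algorithm, and only evaluations of $f$ and $\nabla f$ are counted. A point $w$ is \emph{$\eps$-stationary} if the limiting subdifferential of $F$ at $w$ contains a vector of norm at most $\eps$. Both of our bounds also hold for the Fr\'echet subdifferential. For $\psi=0$ the condition is $\|\nabla f(w)\|\le\eps$.

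\medskip\noindent
\textbf{Smoothness and units.} Put $\rho=(\eps/L)^{1/p}$ and $h=d^{-(p-1)/2}$.

\begin{assumption}\label{h:smooth}
The function $f$ is $p$ times differentiable and $\nabla^pf$ is $L$-Lipschitz in operator norm.
\end{assumption}
\begin{assumption}\label{h:init}
A number $B\ge2$ is known with $\|\nabla^kf(w_0)\|\le B\eps/\rho^{k-1}$ for $1\le k\le p$.
\end{assumption}

Only $\log B$ enters the upper bounds, and no global bound on lower derivatives is assumed. Replacing $F(w)$ by $F(\rho w)/(\eps\rho)$ makes $L=\eps=\rho=1$. The algorithms and proofs use these units.

\section{The Predictor and the Optimistic Algorithm}

Let $\gamma$ be the polygon through $w_0,w_1,\dots$, parametrized by arc length, so that $w_t=\gamma(s_t)$. We fit a polynomial whose highest derivative may drift along $\gamma$. Its parameter is $\Theta=(\Theta_1,\dots,\Theta_p,u)$, with $\Theta_k\in\Sym^k$, $u\in L^2([0,\infty);\Sym^p)$ and $\|\Theta\|_F^2=\sum_k\|\Theta_k\|_F^2+\int\|u\|_F^2$. The model at arc length $s$ is
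\[
q_{\Theta,s}(w)=B\sum_{k=1}^p\frac1k\Theta_k[(w-w_0)^k]+\frac1{p\sqrt h}\int_0^su(\tau)[(w-\gamma(\tau))^p]\,d\tau .
\]

\begin{algorithm}[H]
\caption{Gradient prediction along a path}\label{alg:pred}
\begin{algorithmic}[1]
\STATE \textbf{Required}: regularization parameter $\nu\ge1$.
\FOR{$t=1,2,\dots$}
\STATE Let $\hat\Theta_t$ minimize $\nu\|\Theta\|_F^2+\sum_{1\le i<t}\|\nabla q_{\Theta,s_i}(w_i)-g_i\|^2$. The current model is $q=q_{\hat\Theta_t,s_{t-1}}$.
\STATE Receive $w_t$, predict $m_t=\nabla q(w_t)$, and receive $g_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The prediction is linear in the past gradients, and the model is available before $w_t$ is chosen. Line~3 is a Kalman filter on the coefficients of $q$, so its cost per round is polynomial in $d$ and independent of $t$. For $p=1$ it is a moving average of gradients, as in momentum. For $p=2$ it is a regularized multisecant method.

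Algorithm~\ref{alg:opt} uses the model in an optimistic step. When $\psi=0$ and the ball constraint is inactive, line~3 reads $y=x-2r\,m$, where $m=\nabla q(y)$ is the predicted gradient at the new point.

\begin{algorithm}[H]
\caption{Optimistic proximal method}\label{alg:opt}
\begin{algorithmic}[1]
\STATE \textbf{Required}: $\delta,r>0$. Set $x=w_0$ and start Algorithm~\ref{alg:pred} with $\nu=1$.
\LOOP
\STATE With the current model $q$, let $y$ minimize $q(y)+\psi(y)+\|y-x\|^2/(4r)$ over $\|y-x\|\le r$.
\STATE Evaluate $\nabla f$ at $z_j=x+\frac jp(y-x)$ for $j=1,\dots,p$.
\STATE If $\|\nabla f(z_j)-\nabla q(z_j)\|>\delta$ for some $j$, give one such pair $(z_j,\nabla f(z_j))$ to Algorithm~\ref{alg:pred}.
\STATE Otherwise, return $y$ if $\|y-x\|<r$, and set $x=y$ if $\|y-x\|=r$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

We treat prediction first and optimization second. The proofs are in the Appendix.

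\subsection{Minimax Analysis of Gradient Prediction}

\begin{assumption}\label{h:noise}
The trajectory has length at most $P$, and $w_t$ may depend arbitrarily on the past. The observations are $g_t=\nabla f(w_t)+\xi_t$. Given the past and $w_t$, the noise has mean zero and $\EE\|\xi_t\|^2\le\sigma^2$.
\end{assumption}

\begin{Theorem}\label{thm:pred}
Assume H\ref{h:smooth}--H\ref{h:noise}. Run Algorithm~\ref{alg:pred} with $\nu=1+\sigma^2/\eps^2$, and put
\[
M=d^{(p-1)/2}P(L/\eps)^{1/p}+d^{p-1}\log(Bd).
\]
\begin{enumerate}
\item[(a)] If $\sigma=0$, then for every $\delta\in(0,1]$ there are at most $C_0M/\delta^2$ rounds with a $\delta\eps$-error, whatever the number of rounds. Here $C_0$ depends only on $p$.
\item[(b)] For any $\sigma$, the expected fraction of $\eps$-errors in the first $T$ rounds is at most $C(\nu M/T)^{1/(2p)}$.
\end{enumerate}
\end{Theorem}

The exponent has a simple origin. The $k$th derivative of $f$ holds as much information as $d^{k-1}$ gradients. With one gradient per distance $a$, it can be kept up to date over a distance $d^{k-1}a$. The gradient error is $L$ times the \emph{product} of these $p$ distances, namely $Ld^{p(p-1)/2}a^p$. Theorem~\ref{thm:pred} says that least squares achieves this on any trajectory without measuring the derivatives. The next result says that nothing does better.

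\begin{Theorem}\label{thm:predlow}
Let $d\ge p+1$, $B\ge Cd^{p^2}$ and
\[
T\le c\,d^{(p-1)/2}P(L/\eps)^{1/p}\,(1+\sigma^2/\eps^2).
\]
There are a fixed trajectory $w_0,\dots,w_T$, a random $f$ and Gaussian noise satisfying H\ref{h:smooth}--H\ref{h:noise} on which every predictor makes at least $T/2$ $\eps$-errors in expectation. The predictor may be nonlinear and randomized, and may know the trajectory in advance.
\end{Theorem}

Substituting $P=\eta T$ in both theorems gives the best possible accuracy.

\begin{Corollary}
Consider trajectories with average step length at most $\eta$, let $B\ge Cd^{p^2}$, and put
\[
\eps_*=A+A^{\frac1{2p+1}}\sigma^{\frac{2p}{2p+1}},\qquad A=L\,d^{p(p-1)/2}\eta^p .
\]
If $\eps\ge C\eps_*$ and $T$ is large, the expected fraction of $\eps$-errors of Algorithm~\ref{alg:pred} is at most $1/10$. If $\eps\le c\,\eps_*$, this fraction is at least $1/2$ in the worst case for every predictor.
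\end{Corollary}

\subsection{Finite-Time Analysis for Nonconvex Objectives}

\begin{assumption}\label{h:gap}
The function $\psi$ is lower semicontinuous, $\psi(w_0)<\infty$, and $F(w_0)-\inf F\le\Delta$.
\end{assumption}

Write $\bar\Delta=\Delta L^{1/p}\eps^{-(p+1)/p}$, which is the initial gap in normalized units.

\begin{Theorem}\label{thm:opt}
Assume H\ref{h:smooth}, H\ref{h:init} and H\ref{h:gap}. For suitable $\delta$ and $r/h$ depending only on $p$, Algorithm~\ref{alg:opt} returns an $\eps$-stationary point after at most
\[
C\big(d^{(p-1)/2}\bar\Delta+d^{p-1}\log(Bd)\big)
\]
gradient evaluations.
\end{Theorem}

\begin{Theorem}\label{thm:optlow}
There is $C=C(p)$ such that the following holds. Let $\ell=\log(3+d\bar\Delta)$ and $B=e^{C\ell}$, and suppose $\min\{d,\bar\Delta\}\ge C\ell^C$. Consider a randomized algorithm that knows $\psi$ and obtains the exact pair $(f,\nabla f)$ at no more than $Q$ adaptively chosen points of $\R^d$. If it returns an $\eps$-stationary point with probability at least $2/3$ on every instance satisfying H\ref{h:smooth}, H\ref{h:init} and H\ref{h:gap}, then
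\[
Q\ \ge\ \frac{d^{(p-1)/2}\bar\Delta}{C\ell^C}.
\]
This remains true if $\psi$ is required to be finite and Lipschitz on $\R^d$.
\end{Theorem}

In this range, once $\bar\Delta\ge d^{(p-1)/2}$, the start-up term is absorbed and the gradient complexity is
\[
\widetilde\Theta\big(d^{(p-1)/2}\,\Delta L^{1/p}\eps^{-(p+1)/p}\big).
\]
Theorem~\ref{thm:optlow} does not follow from Theorem~\ref{thm:predlow}, because an optimizer may query anywhere and skip ahead. Its proof stores a tree of secret-shared pointers in $f$. The regularizer makes the location of the root's pointer the only stationary point, and a communication argument shows that a gradient is worth only polylogarithmically many pointer lookups.

\section{Comparison to related methods}

\textbf{Comparison to other predictors.} The extrapolation in~\cite{wang,scieur} is motivated by a nearly linear recurrence among the gradients, which we do not assume. Optimistic methods with first-order or quasi-Newton hints are analyzed for $p=2$ in~\cite{cutkosky,jiang,mokhtari}. For $d=1$, Algorithm~\ref{alg:pred} along a monotone path is the classical smoothing spline~\cite{wahba}. Gaussian-process quasi-Newton methods appear in~\cite{hennig}, and Lemma~\ref{lem:ridge} is a form of a known identity for ridge regression~\cite{zhdanov}. The new ingredient is the determinant bound of Lemma~\ref{lem:det}, which holds on every path and has the sharp power of $d$.

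\medskip\noindent
\textbf{Comparison to nonconvex upper bounds.} With derivatives up to order $p$, the optimal rate for $\psi=0$ is $\Theta(\bar\Delta)$~\cite{birgin,carmon}. With gradients only, lazy Hessians give the factor $\sqrt d$ for $p=2$~\cite{doikov}, and cutting planes give $\widetilde O(d)$ for $p=3$~\cite{hinder}. Theorem~\ref{thm:opt} matches both while allowing any regularizer. For general $p\ge2$, Doikov and Grapiglia~\cite{grapiglia} use $O(d^{1/p}\bar\Delta)$ calls to an oracle of order $p-1$. Finite differences turn this into $O(d^{p-2+1/p}\bar\Delta)$ gradients. Our exponent is about half as large for large $p$, and Theorem~\ref{thm:optlow} shows that it is final for general $\psi$.

\medskip\noindent
\textbf{Comparison to lower bounds.} In unrestricted dimension, higher-order smoothness does not improve the $\eps^{-2}$ rate of deterministic first-order methods for constrained problems~\cite{barrier}. Our results describe what happens when the dimension is taken into account. For $\psi=0$ and $p=2$ the optimal factor is $d^{1/3}$~\cite{adil,chen,wu}, so Theorem~\ref{thm:optlow} shows that a known regularizer can make the problem polynomially harder. Wu et al.~\cite{wu} use a different hierarchy of registers to fit a long descent into few dimensions. Lifting was applied to local search in~\cite{babichenko}, and our traversal of a tree with a stack of certificates is in the spirit of~\cite{bitansky}.

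\section{Conclusion}

One quantity, $d^{(p-1)/2}(L/\eps)^{1/p}$ gradients per unit of distance traveled, governs both gradient prediction and regularized nonconvex optimization. Our bounds count oracle calls. As in tensor methods, the subproblem of Algorithm~\ref{alg:opt} can be computationally hard. The regularizer in Theorem~\ref{thm:optlow} is nonconvex and built for the purpose, and we make no optimality claim for convex $\psi$ or for $\psi=0$.

\begin{thebibliography}{99}\small
\bibitem{adil} D. Adil, B. Bullins, A. Sidford, C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. NeurIPS, 2025.
\bibitem{babichenko} Y. Babichenko, S. Dobzinski, N. Nisan. The communication complexity of local search. STOC, 2019.
\bibitem{birgin} E. Birgin, J. Gardenghi, J. Mart\'inez, S. Santos, Ph. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. Math. Program., 2017.
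\bibitem{bitansky} N. Bitansky, I. Gerichter. On the cryptographic hardness of local search. ITCS, 2020.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
\bibitem{cfkmp} A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. SIAM J. Comput., 2021.
\bibitem{chen} L. Chen, C. Liu, L. Luo, J. Zhang. Faster Newton methods for convex and nonconvex optimization in gradient complexity. arXiv:2501.17488.
\bibitem{chiang} C.-K. Chiang et al. Online optimization with gradual variations. COLT, 2012.
\bibitem{conn} A. Conn, N. Gould, Ph. Toint. Convergence of quasi-Newton matrices generated by the symmetric rank one update. Math. Program., 1991.
\bibitem{cutkosky} A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
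\bibitem{doikov} N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.
\bibitem{grapiglia} N. Doikov, G. Grapiglia. On the complexity of lower-order implementations of higher-order methods. Preprint, 2025.
\bibitem{hennig} P. Hennig, M. Kiefel. Quasi-Newton methods: a new direction. JMLR, 2013.
\bibitem{hinder} O. Hinder. Cutting plane methods can be extended into nonconvex optimization. COLT, 2018.
\bibitem{jiang} R. Jiang, A. Mokhtari, F. Patitucci. Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods. arXiv:2412.02175.
\bibitem{mokhtari} A. Mokhtari, F. Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608.
\bibitem{rakhlin} A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.
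\bibitem{scieur} D. Scieur, A. d'Aspremont, F. Bach. Regularized nonlinear acceleration. Math. Program., 2020.
\bibitem{wahba} G. Wahba. Improper priors, spline smoothing and the problem of guarding against model errors in regression. JRSS B, 1978.
\bibitem{wang} J.-K. Wang, X. Li, B. Karimi, P. Li. An optimistic acceleration of AMSGrad for nonconvex optimization. arXiv:1903.01435.
\bibitem{welzel} K. Welzel, R. Hauser. Approximating higher-order derivative tensors using secant updates. SIAM J. Optim., 2024.
\bibitem{wu} W. Wu et al. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208.
\bibitem{zhdanov} F. Zhdanov, Y. Kalnishkan. An identity for kernel ridge regression. Theoret. Comput. Sci., 2013.
\bibitem{barrier} The $\Omega(\eps^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206.
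\end{thebibliography}

\appendix

\section{Proofs of Auxiliary Lemmas}

From now on $L=\eps=1$, so $M=P/h+d^{p-1}\log(Bd)$ and $d^{p-1}=h^{-2}$. Define features $\phi_t=(\phi_t^0,\phi_t^1)$ by
\[
\phi^0_t=\big(B(w_t-w_0)^{\otimes k}\big)_{0\le k<p},\qquad
\phi^1_t(\tau)=h^{-1/2}\,\mathbf 1_{\tau\le s_t}\,(w_t-\gamma(\tau))^{\otimes(p-1)}\in L^2([0,\infty);\Sym^{p-1}).
\]
By contraction, $\Theta$ acts on features as a linear map into $\R^d$ with Hilbert--Schmidt norm $\|\Theta\|_F$, and $\Theta\phi_t=\nabla q_{\Theta,s_t}(w_t)$. The component $u$ of $\hat\Theta_t$ vanishes beyond $s_{t-1}$, so $m_t=\hat\Theta_t\phi_t$.

\begin{Lemma}\label{lem:rep}
For every trajectory of length at most $P$ there is $\Theta^*$ with $\|\Theta^*\|_F^2\le CM$ and $\Theta^*\phi_t=\nabla f(w_t)$ for all $t$.
\end{Lemma}
\begin{proof}
The function $J(s)=\nabla^pf(\gamma(s))$ is $1$-Lipschitz. For fixed $w$, the following derivative telescopes:
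\[
\frac{d}{ds}\sum_{k=0}^{p-1}\frac{\nabla^{k+1}f(\gamma(s))[(w-\gamma(s))^k]}{k!}=\frac{J'(s)[(w-\gamma(s))^{p-1}]}{(p-1)!}\quad\text{a.e.}
\]
Integrate over $[0,s_t]$ with $w=w_t$. This gives the representation with $\Theta^*_k=\nabla^kf(w_0)/(B(k-1)!)$ and $u^*=\sqrt h\,J'/(p-1)!$, extended by zero beyond the path. Summing over fibers shows that a $k$-tensor satisfies $\|U\|_F^2\le d^{k-1}\|U\|^2$. Hence $\|\Theta^*\|_F^2\le pd^{p-1}+hd^{p-1}P\le CM$.
\end{proof}

Put $V_t=\nu I+\sum_{i<t}\phi_i\phi_i^*$ and $S_t=\langle\phi_t,V_t^{-1}\phi_t\rangle$. If $K$ is the Gram matrix of $\phi_1,\dots,\phi_T$, the matrix determinant lemma gives
\begin{equation}\label{eq:det}
\textstyle\sum_{t\le T}\log(1+S_t)=\log\det(I+K/\nu).
\end{equation}

\begin{Lemma}\label{lem:ridge}
On every run, $\sum_{t\le T}\|g_t-m_t\|^2/(1+S_t)\le C\nu M+\sum_{t\le T}\|\xi_t\|^2$.
\end{Lemma}
\begin{proof}
Let $R_t(\Theta)=\nu\|\Theta\|_F^2+\sum_{i\le t}\|\Theta\phi_i-g_i\|^2$. Write $\Theta=\hat\Theta_t+E$ and $x^2=\operatorname{tr}(EV_tE^*)$. The parameters form a linear space, so $R_{t-1}(\Theta)=\min R_{t-1}+x^2$. Since $\|E\phi_t\|^2\le S_tx^2$, the Cauchy--Schwarz inequality gives
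\[
\|g_t-m_t\|^2\le(1+S_t)\big(\|g_t-\Theta\phi_t\|^2+x^2\big)=(1+S_t)\big(R_t(\Theta)-\min R_{t-1}\big).
\]
Divide by $1+S_t$, minimize over $\Theta$, sum over $t$, and use $\min R_T\le R_T(\Theta^*)$.
\end{proof}

\begin{Lemma}\label{lem:det}
If $K$ is the Gram matrix of any $n$ of the features, then
\[
\log\det(I+K/\nu)\le C\big(M+M^{1-1/(2p)}(n/\nu)^{1/(2p)}\big).
\]
\end{Lemma}
\begin{proof}
Write $K=K^0+K^1$ for the two parts of the features. The map $K\mapsto\log\det(I+K)$ is subadditive on positive semidefinite matrices, so we may treat the parts separately.

\emph{The initial part.} The rank of $K^0$ is at most $D=pd^{p-1}$ and its diagonal entries are at most $pB^2(1+P)^{2p}$. By concavity,
\[
\log\det(I+K^0/\nu)\le D\log\big(pB^2(1+P)^{2p}\big)+D\log\big(1+n/(D\nu)\big).
\]
The first term is at most $CM$, because $\log(1+P)\le hP+\log(1/h)$. For the second use $\log(1+x)\le2p\,x^{1/(2p)}$ and $D\le CM$.

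\emph{The drifting part.} We may assume $P>0$. For $v\in L^2([0,\infty);\Sym^{p-1})$ and $0\le k<p$, set
\[
U_k(s)=\int_0^sv(\tau)[(\gamma(s)-\gamma(\tau))^{p-1-k}]\,d\tau\in\Sym^k .
\]
Then $U_k(0)=0$, $U_{p-1}'=v$, and $U_k'=(p-1-k)U_{k+1}[\gamma']$ for $k<p-1$. Also $\langle v,\phi_t^1\rangle=h^{-1/2}U_0(s_t)$.

Fix an integer $j\ge1$ and let $a=pP/j$. Require each $U_k$ to vanish at all positive multiples of $d^ka$ that are smaller than the length of the path. Since $\dim\Sym^k\le d^k$, these are fewer than $pP/a=j$ linear conditions on $v$. Under them,
\[
\sup\|U_{p-1}\|_F\le(d^{p-1}a)^{1/2}\|v\|_{L^2},\qquad \sup\|U_k\|_F\le p\,d^ka\,\sup\|U_{k+1}\|_F .
\]
Multiplying these bounds and using $d^{(p-1)^2}=h^{-2(p-1)}$, we get
\[
\langle v,\phi^1_t\rangle^2\le Ch^{-1}a^{2p-1}d^{(p-1)^2}\|v\|_{L^2}^2\le C(M/j)^{2p-1}\|v\|_{L^2}^2 .
\]
So all $\phi_t^1$ lie within squared distance $C(M/j)^{2p-1}$ of one subspace of dimension less than $j$. The eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of $K^1$ therefore satisfy $j\lambda_{2j-1}\le\sum_{i\ge j}\lambda_i\le Cn(M/j)^{2p-1}$. It follows that $\lambda_i/\nu\le(x/i)^{2p}$ for all $i$, where $x=CM^{1-1/(2p)}(n/\nu)^{1/(2p)}$. Finally,
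\[
\sum_i\log\big(1+(x/i)^{2p}\big)\le x\int_0^\infty\log(1+z^{-2p})\,dz\le Cx.\qedhere
\]
\end{proof}

Both lower bounds store a table of vectors $\theta_0,\dots,\theta_{J-1}\in\R^n$ in a smooth function. Fix scales $0<a_1\le\dots\le a_p$ and centers $\zeta_0,\zeta_1,\dots$ at mutual distance at least $5a_p$ in some Euclidean space. Write
\[
j=i_1+i_2n+\dots+i_{p-1}n^{p-2}+\mu n^{p-1},\qquad 0\le i_k<n,
\]
and define the \emph{address} $\mathsf A(j)=(a_1e_{i_1},\dots,a_{p-1}e_{i_{p-1}},\zeta_\mu)$. Let $\mathcal T_\mu$ be the $p$-tensor with fibers $\mathcal T_\mu[\,\cdot\,,e_{i_1},\dots,e_{i_{p-1}}]=\theta_j$, where missing fibers are zero.

\begin{Lemma}\label{lem:table}
\emph{(a)} There is a smooth function $f_\theta(y,x^1,\dots,x^{p-1},z)$, linear in $\theta$ and zero when $y=0$, such that $f_\theta(y,\mathsf A(j))=\langle\theta_j,y\rangle$ for $\|y\|\le a_p$, and
\[
\|\nabla^kf_\theta\|\le C\,\frac{a_p^{p+1-k}}{a_1\cdots a_p}\max_\mu\|\mathcal T_\mu\|\qquad(1\le k\le p+1).
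\]
\emph{(b)} If the entries of $\mathcal T_\mu$ are independent, centered and sub-Gaussian with variance proxy $1/n$, then $\|\mathcal T_\mu\|\le C$ except with probability $e^{-n}/100$.
\end{Lemma}
\begin{proof}
(a) Let $\chi(v)$ be a fixed smooth function of $\|v\|^2$ that equals $1$ for $\|v\|\le1$ and $0$ for $\|v\|\ge2$. Its derivative bounds do not depend on the dimension. Take
\[
f_\theta=\frac1{a_1\cdots a_{p-1}}\sum_\mu\chi\Big(\frac{z-\zeta_\mu}{a_p}\Big)\chi\Big(\frac y{a_p}\Big)\prod_{k=1}^{p-1}\chi\Big(\frac{x^k}{a_p}\Big)\,\mathcal T_\mu[y,x^1,\dots,x^{p-1}].
\]
The summands have disjoint supports, and the product rule gives the bound.

(b) The norm is at most twice the maximum over a product of $1/(2p)$-nets of the unit sphere. This product can be chosen with at most $(5p)^{pn}$ elements. Each value exceeds $x$ in modulus with probability at most $2e^{-nx^2/2}$, and a union bound finishes the proof.
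\end{proof}

\section{Proof of Theorem~\ref{thm:pred}}

Let $e_t=m_t-\nabla f(w_t)$ and fix a horizon $T$.

(a) Here $\nu=1$. Let $\mathcal I=\{t\le T:S_t>1\}$. Deleting the rounds outside $\mathcal I$ from $V_t$ can only increase $S_t$. So \eqref{eq:det} and Lemma~\ref{lem:det}, applied to the features in $\mathcal I$, give
\[
|\mathcal I|\log2\le C\big(M+M^{1-1/(2p)}|\mathcal I|^{1/(2p)}\big).
\]
Hence $|\mathcal I|\le CM$. By Lemma~\ref{lem:ridge}, $\sum_{t\notin\mathcal I}\|e_t\|^2\le CM$, so at most $CM/\delta^2$ other rounds have $\|e_t\|>\delta$.

(b) Let $\Gamma$ be the bound of Lemma~\ref{lem:det} for $n=T$. Both $e_t$ and $S_t$ are determined before $\xi_t$ is drawn. Take expectations in Lemma~\ref{lem:ridge}, and use $S/(1+S)\le\log(1+S)$ and \eqref{eq:det}:
\[
\EE\sum_t\frac{\|e_t\|^2}{1+S_t}\le C\nu M+\sigma^2\,\EE\sum_t\frac{S_t}{1+S_t}\le C\nu\Gamma .
\]
At most $\Gamma/\log2$ rounds have $S_t>1$. Every other round with $\|e_t\|>1$ adds at least $1/2$ to the sum on the left. The expected fraction of errors is thus at most $C(\nu M/T+(\nu M/T)^{1-1/(2p)})$. This implies the claim when $\nu M\le T$, and otherwise the claim is trivial. \qed

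\section{Proof of Theorem~\ref{thm:predlow}}

Use Lemma~\ref{lem:table} with $n=\lfloor(d-1)/p\rfloor\ge d/(2p)$, $a_k=n^{k-1}a$ and $\zeta_\mu=5a_p\mu\in\R$. Unused coordinates are ignored. Draw $\theta_j\sim\mathcal N(0,100I/n)$ independently, and replace by zero every tensor whose norm exceeds ten times the bound in Lemma~\ref{lem:table}(b). Since $a_1\cdots a_p=a^pn^{p(p-1)/2}$, the choice $a=Ch$ makes $f=f_\theta$ satisfy H\ref{h:smooth} and H\ref{h:init}.

The trajectory starts at $(0,\mathsf A(0))$ and visits $(0,\mathsf A(j))$ for $j=0,\dots,J-1$ in order. It spends $R=1+\lfloor\sigma^2/100\rfloor$ rounds at each point. The $k$th block of the address changes at most $(J-1)/n^{k-1}$ times, each time by at most $5a_k$. The length is therefore at most $5pa(J-1)$, and we take $J=1+\lfloor P/(5pa)\rfloor$. There are $JR\ge c(P/h)(1+\sigma^2)$ rounds, of which we keep the first $T$.

The gradient at the $j$th point is $(\theta_j,0)$. Add independent noise $\mathcal N(0,\sigma^2I/n)$ to its first block. Fix a round at this point, and suppose first that the tensor containing $\theta_j$ is never replaced. Then $\theta_j$ is independent of the other fibers and has been observed at most $\sigma^2/100$ times. Its posterior is Gaussian with covariance a multiple of $I$ that is at least $50I/n$. Any prediction is within distance $1$ of $\theta_j$ with probability at most
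\[
\Pr(\chi^2_n\le n/50)\le(e/50)^{n/2}<1/4 .
\]
The replacement happens with probability at most $1/100$. So each round is an error with probability at least $1/2$. \qed

\section{Proof of Theorem~\ref{thm:opt}}

Let $\kappa_p\ge1$ be the Lebesgue constant on $[0,1]$ of the nodes $1/p,2/p,\dots,1$. Set $\delta=1/(24\kappa_p)$ and $r=h\min\{\delta,\delta^2/(4C_0)\}$.

Suppose that line~5 finds no error. On the segment $[x,y]$, the function $\nabla f-\nabla q$ is within $r^p\le\delta$ of a polynomial of degree less than $p$. That polynomial has norm at most $2\delta$ at the nodes. Hence $\|\nabla f-\nabla q\|\le3\kappa_p\delta=1/8$ on the whole segment. If $\|y-x\|<r$, the optimality of $y$ shows that $\nabla f(y)-\nabla q(y)-(y-x)/(2r)$ is a Fr\'echet subgradient of $F$ at $y$. Its norm is at most $5/8$, so the output is correct. If $\|y-x\|=r$, then $q(y)+\psi(y)\le q(x)+\psi(x)-r/4$, and so $F(y)\le F(x)-r/8$. There are at most $8\bar\Delta/r$ such iterations.

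Consider the first $n$ iterations, none of them final. In each one, either $x$ moves by $r$, or $x$ stays and the predictor receives a point within distance $r$ of it. The predictor's trajectory therefore has length at most $2rn$, and each of its rounds is a $\delta$-error. By Theorem~\ref{thm:pred}(a) it has at most $n/2+Cd^{p-1}\log(Bd)$ rounds. Thus $n\le16\bar\Delta/r+Cd^{p-1}\log(Bd)$, and each iteration uses $p$ gradients. \qed

\section{Proof of Theorem~\ref{thm:optlow}}

Let $N=2^H$ be the largest power of two not exceeding $\bar\Delta/(hC_*\ell^{C_*})$, where $C_*$ is fixed in Section~\ref{app:stat}. Then $H\le C\ell$. Let $n$ be the largest power of two with $2(H+1)(pn+H)\le d$. If the constant in the theorem is large enough, then $n\ge cd/H$, and both $H$ and $n/H^2$ exceed any constant that we need.

\subsection{A search problem}

Take a complete binary tree with $N$ leaves. At each height $k\in\{0,\dots,H\}$ there are $N$ \emph{cells}, numbered $0,\dots,N-1$. A node $v$ of height $k$ owns the $n_v=2^k$ cells of that height whose numbers are those of its leaves. A cell holds a \emph{symbol}, which is either blank or an element of $\mathbb Z_N$. A symbol is written with $H+1$ bits.

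An input is \emph{valid} if every node $v$ has exactly one nonblank cell, called its \emph{mark}, and the following rule holds. If $\alpha_v$ denotes the symbol of the mark of $v$, and $v$ has children $v',v''$, then the mark of $v$ is at offset $\alpha_{v'}+\alpha_{v''}\bmod n_v$ among its cells. The task is to locate the mark of the root. On invalid inputs any answer is allowed.

\begin{Lemma}\label{lem:tree}
On the valid input with independent uniform $\alpha_v$, an algorithm that reads at most $R$ cells succeeds with probability at most $4(R+1)/N$.
\end{Lemma}
\begin{proof}
We may assume that the algorithm is deterministic, reads no cell twice, and reads the cell it outputs. Let $R_v$ count its reads in $v$, so $\sum_vR_v\le R+1$.

Fix a path from a leaf to the root and condition on the $\alpha_v$ off the path. This fixes every cell off the path and leaves the offsets on the path independent and uniform. Success requires finding a mark on the path. Until that first happens, each of the first $n_v/2$ reads in a path node $v$ finds its mark with conditional probability at most $2/n_v$. Also $\Pr(R_v>n_v/2)\le2\EE R_v/n_v$. The success probability is therefore at most $\sum_{v\in\text{path}}4\EE R_v/n_v$. Now average over the $N$ paths, of which $n_v$ contain $v$.
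\end{proof}

We use the following case of the main theorem of~\cite{cfkmp}. It applies because the inner product modulo $2$ on $b$ bits has discrepancy at most $2^{-b/2}$.

\begin{Lifting}
There is an absolute constant $C'$ with the following property. Consider a search problem on $m\ge2$ bits, and let $b\ge C'\log m$. Let each bit be the inner product modulo $2$ of a $b$-bit string held by Alice and a $b$-bit string held by Bob. Suppose that a public-coin protocol solves the problem on every input with probability at least $0.6$ using $W$ bits. Then a randomized decision tree of depth at most $C'(W/b+1)$ solves the original problem on every input with probability at least $1/2$.
\end{Lifting}

Take $m=(H+1)^2N$ and $b=\lfloor n/(50(H+1))\rfloor$. By Lemma~\ref{lem:tree}, every such protocol for our problem has
\begin{equation}\label{eq:comm}
W\ge cNb\ge cNd/H^2 .
\end{equation}

\subsection{The smooth part}

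Fix strings for Alice and Bob that encode a valid input. Each player holds $b(H+1)$ bits per cell. For each cell and player, public coins assign to every possible string an independent uniform vector in $\{\pm n^{-1/2}\}^{n/2}$. Concatenating one vector from each player gives a unit vector, which we call a \emph{word} of the cell. The actual strings give its \emph{true word}.

Two vectors assigned to different strings have inner product above $1/4$ with probability at most $e^{-n/16}$. There are at most $2(H+1)N4^{n/50}$ pairs to check. So, with high probability, words of one cell that come from different pairs of strings have inner product at most $3/4$. In particular, a word determines a symbol.

Let $\Lambda=160C_1H^3$, where $C_1\ge1$ is the constant in \eqref{eq:len} below. For each cell let $\theta_j$ be its true word plus independent noise $\mathcal N(0,\beta^2I)$, with $\beta=1/(2\Lambda\sqrt n)$. This noise has norm at most $1/\Lambda$ except with probability $e^{-n/2}$. On these events, every word $\omega$ of the cell satisfies
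\begin{equation}\label{eq:test}
|\Lambda(1-\langle\theta_j,\omega\rangle)|\le1\ \text{ if $\omega$ is true},\qquad
\Lambda(1-\langle\theta_j,\omega\rangle)\ge\Lambda/4-1\ \text{ otherwise}.
\end{equation}

Split the coordinates into \emph{registers} of dimension $pn+H$, one for each height and each side (left or right). A node uses the register of its height and side, and the root counts as left. Let $a>0$ and $r_k=2^ka$. On both registers of height $k$, apply Lemma~\ref{lem:table} to the cells of height $k$, with
\[
a_i=\max\{n^{i-1}a,\,r_k\},\qquad \zeta_\mu=\big(5\mu_i\max\{2^in^{p-1}a,\,r_k\}\big)_{0\le i<H},
\]
where the $\mu_i$ are the binary digits of $\mu$. Two numbers in one dyadic interval of length $2^{k'}$ differ only in digits of place value less than $2^{k'}$. Hence, for $k'\ge k$,
\begin{equation}\label{eq:near}
\|\mathsf A(j)-\mathsf A(j')\|\le C\sqrt H\,r_{k'}\quad\text{if $j,j'$ lie in one dyadic interval of length $2^{k'}$.}
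\end{equation}

Let $f$ be $-\Lambda$ times the sum of the functions $f_\theta$ over all registers. Apply Lemma~\ref{lem:table}(b) to the true words and to the noise. With probability at least $0.99$, all tensors have norm at most $C$ and all the events above hold. Call this the \emph{good event}. The registers use disjoint coordinates, so on this event $\|\nabla^{p+1}f\|\le C\Lambda/(a^pn^{p(p-1)/2})$. Choose $a$ to make this bound equal to $1$. Then
\begin{equation}\label{eq:a}
a\le C\ell^Ch,
\end{equation}
H\ref{h:smooth} holds, and all derivatives of orders $1,\dots,p$ are at most $e^{C\ell}$ everywhere. This gives H\ref{h:init}.

\subsection{The regularizer}

The function $\psi$ will depend only on the public coins.

\medskip\noindent
\textbf{States.} List the nodes as $v_1,\dots,v_{2N-1}$ in post-order: left subtree, right subtree, then the node. At stage $i<2N$ the \emph{current node} is $v_i$. The \emph{stack} consists of the children of $v_i$ and the left siblings of $v_i$ and of its ancestors. These nodes and $v_i$ use distinct registers. At stage $2N$ the stack consists of the root, which we also regard as current.

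A \emph{record} for a node is one of its cells together with a word of that cell whose symbol is nonblank. The record is \emph{true} if the word is. A \emph{state} $X$ consists of a stage and a record for each node on the stack. At a stage $i<2N$, the \emph{target} is the only cell of $v_i$ if $v_i$ is a leaf. Otherwise it is the cell of $v_i$ computed from the symbols in its children's records.

Each state defines a point $z(X)$ as follows.
\begin{itemize}
\item A stack node of height $k$ with record $(j,\omega)$ has its register at $(r_k\omega,\mathsf A(j))$.
\item If $i<2N$, the register of $v_i$ is at $(0,\mathsf A(\text{target}))$.
\item Every other register, of height $k$, is at $(0,\mathsf A(2^k\lfloor l/2^k\rfloor))$, where $l$ is the number of the last leaf of the current node.
\end{itemize}
Let $w_0$ be the point of the unique state at stage $1$.

\medskip\noindent
\textbf{Arcs.} We join these points by polygonal arcs of two kinds. Each arc \emph{tests} a node $v$ in its first segment. Let $k$ be the height of $v$, and let $X$ be a state at stage $i$.
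\begin{itemize}
\item \emph{Forward arcs.} If $i<2N$, there is one for each nonblank word $\omega$ of the target, and it tests $v=v_i$. Its first segment moves the $y$-block of $v$ from $0$ to $r_k\omega$. It leads to the state $X'$ at stage $i+1$ obtained by adding this record and dropping those of the children of $v$.
\item \emph{Backward arcs.} There is one for each stack node $v$. Its first segment moves the $y$-block of $v$ from $r_k\omega$ to $0$. It leads to the state $X'$ whose current node is the first leaf of $v$. The stack of $X'$ consists of the nodes that precede $v$ on the stack of $X$, and their records are kept.
\end{itemize}
The rest of an arc is its \emph{tail}. The tail first shrinks the $y$-blocks of the remaining dropped records to zero, one at a time. It then moves the addresses of the registers with $y=0$ along straight lines to reach $z(X')$.

Let $v^+$ be the parent of $v$, or $v$ itself if $v$ is the root. The current nodes of $X$ and $X'$ and all dropped records lie in the subtree of $v^+$. So registers higher than $v^+$ do not move, and every address that moves does so between two cells whose numbers are leaves of $v^+$. There are $2(H+1)$ registers, so \eqref{eq:near} gives
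\begin{equation}\label{eq:len}
\text{length of the arc}\le C_1H^2r_k ,
\end{equation}
with $C_1$ depending only on $p$.

\medskip\noindent
\textbf{Values.} Put $\Phi(i)=4C_1H^2\sum_{j\ge i}r_{\mathrm{height}(v_j)}$. On an arc leaving stage $i$, define a continuous function $\varphi$ of arc length that starts at $\Phi(i)$. Its slope is $+\Lambda/8$ on the first segment of a backward arc, and $-3$ everywhere else.

If the arc leads to stage $i'$, we claim that
\begin{equation}\label{eq:end}
\varphi(\text{end of the arc})>\Phi(i').
\end{equation}
For a forward arc this follows from \eqref{eq:len}. For a backward arc, the nodes $v_{i'},\dots,v_{i-1}$ lie in the subtree of $v^+$. Each height of that subtree contributes at most $2r_k$ to the sum defining $\Phi$, so $\Phi(i')-\Phi(i)\le16C_1H^3r_k$. On the other hand $\varphi$ gains at least $(\Lambda/8-3C_1H^2)r_k\ge17C_1H^3r_k$. This proves \eqref{eq:end}. It also shows that $\varphi\ge0$.

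Define $\psi(z)$ as the minimum of $\varphi+\Lambda\sum_{\text{registers}}\|y\|$ over all passages of arcs through $z$, and as $+\infty$ if there are none. There are finitely many arcs, each compact, so $\psi$ is lower semicontinuous.

\subsection{Stationary points}\label{app:stat}

\begin{Lemma}\label{lem:stat}
On the good event, H\ref{h:gap} holds. The only possible $1$-stationary point of $F=f+\psi$ is $z(X^*)$, where $X^*$ is the state at stage $2N$ with a true record.
\end{Lemma}
\begin{proof}
On an arc, a register with $y\ne0$ is at the address of some cell $j$, and $y=\|y\|\omega$ for a word $\omega$ of that cell. So $F$ is the minimum, over passages, of
\[
G=\varphi+\sum_{\text{registers}}\|y\|\,\Lambda\big(1-\langle\theta_j,\omega\rangle\big).
\]
By \eqref{eq:test}, $F\ge-4Na$. Also $F(w_0)\le\Phi(1)\le CH^3Na$. By \eqref{eq:a}, the gap is at most $\bar\Delta$ once $C_*$ is large enough.

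The function $G$ is affine on each segment. By \eqref{eq:test}, its slope is at most $-2$ throughout every tail. On first segments the slope depends on the tested word:
\begin{center}
\begin{tabular}{l|cc}
 & true word & false word\\\hline
forward arc & $\le-2$ & $\ge2$\\
backward arc & $\ge2$ & $\le-2$
\end{tabular}
\end{center}

Let $z\ne z(X^*)$ have $F(z)<\infty$, and choose a passage that attains $F(z)$. We show that $F$ decreases at rate at least $2$ in some direction from $z$. By \eqref{eq:end}, the passage is not the end of an arc, because an arc leaving that state has a smaller value. If it is interior to an arc, the slopes above give a suitable direction, either along the arc or against it.

It remains to consider $z=z(X)$ at the start of an arc. All arcs leaving $X$ have the same value there. If some record of $X$ is false, use its backward arc. If all records are true, then their cells are nonblank, so they are the marks and carry the correct symbols. Since $X\ne X^*$, its stage is less than $2N$, and by validity its target is the mark of the current node. Use the forward arc of the true word of that cell.

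Every Fr\'echet subgradient at a point other than $z(X^*)$ therefore has norm at least $2$. Passing to limits gives the same bound for limiting subgradients.
\end{proof}

To obtain a finite Lipschitz regularizer, replace $\psi$ by $\tilde\psi(z)=\min_{z'}\{\psi(z')+(B+2)\|z-z'\|\}$, where $B=e^{C\ell}$ bounds $\|\nabla f\|$ on the good event. If the minimum is attained at some $z'\ne z$, moving toward $z'$ decreases $f+\tilde\psi$ at rate at least $2$. Otherwise $\tilde\psi(z)=\psi(z)$, and the direction found above still works because $\tilde\psi\le\psi$. The infimum is unchanged and the initial value does not increase, so Lemma~\ref{lem:stat} still holds.

\subsection{From an optimizer to a protocol}

Suppose that an optimizer succeeds with $Q$ queries. We may assume $Q\le N$, and we enforce the query limit on all runs. Alice and Bob both know $\psi$, and they run the optimizer with public coins.

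The vector of all table entries is $\theta=\theta^{\rm A}+\theta^{\rm B}+\xi$, where Alice knows $\theta^{\rm A}$, Bob knows $\theta^{\rm B}$, and $\xi\sim\mathcal N(0,\beta^2I)$. Since $f$ is linear in $\theta$, a query asks for $d+1$ known linear functionals of $\theta$. After Gram--Schmidt orthogonalization, it suffices to supply $\langle v,\theta\rangle$ for at most $Q(d+1)$ adaptively chosen orthonormal vectors $v$.

Fix the players' inputs and the words. Given the earlier answers, $\langle v,\xi\rangle$ is distributed as $\mathcal N(0,\beta^2)$. The players exchange $\langle v,\theta^{\rm A}\rangle$ and $\langle v,\theta^{\rm B}\rangle$, each rounded to within $\beta/(100N(d+1))$, and add a fresh public $\mathcal N(0,\beta^2)$ sample to their sum. Both numbers have modulus at most $\sqrt{(H+1)N}$, so this costs $O(\ell)$ bits. The simulated answer is within total variation distance $1/(100N(d+1))$ of the exact one. The whole simulated run is thus within distance $1/100$ of an exact run.

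By Lemma~\ref{lem:stat}, the simulation outputs $z(X^*)$ with probability at least $2/3-0.02>0.6$. The address in the root's register then identifies the root's mark. This holds for all strings that encode a valid input, so we have a protocol with $W\le CQd\ell$. By \eqref{eq:comm},
\[
Q\ge\frac{cN}{H^2\ell}\ge\frac{d^{(p-1)/2}\bar\Delta}{C\ell^C}.
\]
This completes the proof. \qed

\end{document}
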